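\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\half}{\tfrac12}
\newcommand{\JD}{J^{\mathsf D}}
\newcommand{\JS}{J^{\mathsf S}}
\newcommand{\JDo}{J^{\mathsf D}_{\rm opt}}
\newcommand{\JSo}{J^{\mathsf S}_{\rm opt}}
\newcommand{\Jo}{J_{\rm opt}}
\newcommand{\JC}{J_{\mathsf C}}
\newcommand{\VC}{V_{\mathsf C}}
\newcommand{\pst}{\tilde p_s}
\newcommand{\pct}{\tilde p_c}

\title{\bf The Dynamic CHSH Team: Optimal Cost and the\\ Minimax Regret of a Fixed Shared State}
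\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic Clauser--Horne--Shimony--Holt (CHSH) game of Baruah, Teli and Kulkarni, in which the first player's action influences the second player's observation through a binary symmetric channel. They found the team optimal cost when the players share a Bell pair. We find it over all shared states: for every source and channel parameter it equals the optimal quantum cost of the static game. Whenever there is a quantum advantage and the channel is not maximally noisy, this cost is attained by a partially entangled pair of qubits and by no maximally entangled state. We then ask which state to distribute before the parameters are known. In the static game one Bell pair is optimal for all parameters. In the dynamic game no density operator is, and the least worst-case excess cost with Schmidt rank $d$ is $\Theta((\log d/d)^2)$, even with shared randomness. One explicit state achieves this rate simultaneously for all two-player sequential teams with binary observations, binary actions and costs in $[0,1]$.
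\end{abstract}

\section{Introduction}

Measurements on an entangled state can produce correlations that shared randomness cannot \cite{bell}. The CHSH game \cite{chsh} expresses this as a decision problem: two players with private observations and a common cost do better when they share entanglement. Such players form a \emph{team} \cite{radner}. The team's information structure is \emph{static} if the observations come from nature alone, and \emph{dynamic} if one player's action affects what another observes. Since Witsenhausen's example \cite{wits} it has been understood that a class of strategies which suffices for a static team may fail for a dynamic one.

Baruah, Teli and Kulkarni \cite{btk} brought this question to the CHSH game. In their dynamic version the first player observes a biased bit and signals to the second over a noisy channel. Their main theorem \cite[Theorem 3.6]{btk} gives the team optimal cost when the shared state is a Bell pair. That cost is the smaller of the classical cost and a projective cost which does not depend on the channel, and the resulting region of quantum advantage is smaller than in the static game. They fix the state because it is distributed before the parameters of the game are revealed, and they leave its optimisation open.

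This raises two questions. What is the optimal cost when the state is free? And how much is lost by having to choose the state in advance?

Several lines of work bear on the first question. The static game was solved by Lawson, Linden and Popescu \cite{llp}. Rewriting a signalling scenario as a Bell expression is familiar from the instrumental scenario \cite{instr}. For an unbiased source the expression we obtain is the tilted CHSH expression, whose maximum is due to Ac\'in, Massar and Pironio \cite{amp}. For a biased source it has unequal correlator weights and two marginal terms, and is not of the form treated in \cite{amp} or \cite{mk}. For two binary measurements per player, the extremal quantum correlations are now known \cite{bb}, and every Bell expression with a quantum advantage self-tests its maximiser \cite{liu}. Maximally entangled states of every dimension are known to be suboptimal for certain Bell expressions \cite{lvb,vw}.

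On the second question, the embezzling states of van Dam and Hayden \cite{vdh} are approximately optimal for every game, as discussed in \cite{vw}. The error guaranteed in \cite{vdh} is of order $1/\log d$ in local dimension $d$. George and Chitambar \cite{gc} study conversion without communication between a given pair of states, and Yang and Qian \cite{yq} prove tight laws in the Schmidt rank for certain single Bell expressions with more settings. In our problem each game needs only a pair of qubits, and the difficulty is that one state has to serve a continuum of games.

\subsection{Main findings}

Our first result is the team optimal cost of the dynamic game over all states and measurements (Theorem~\ref{thm:opt}). It coincides with the static optimal cost for all parameters. In \cite{btk} this coincidence was proved for classical strategies and found to fail for a Bell pair. Theorem~\ref{thm:opt} shows that the failure is due to the state. We identify an optimal two-qubit state in closed form. We also extend the formula of \cite{btk} to every two-qubit pure state and every maximally entangled state (Theorem~\ref{thm:exact}). Additional Bell pairs turn out to be of no use.

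Our second result stays within the model of \cite{btk}, where the measurements may depend on the parameters and the state may not. Call the worst-case excess cost of a state its \emph{regret}. Every maximally entangled state has regret above $0.029$. We show in Theorem~\ref{thm:regret} that the state
\[
\ket{\Gamma_d}\ \propto\ \sum_{j=0}^{d-1}d^{-j/d}\,\ket{jj}
\]
has regret at most $(\ln^2d+6)/(2d^2)$, and that no mixture of states of Schmidt rank at most $d$ improves on this by more than a constant factor. The logarithm is therefore necessary. The least entanglement entropy of a pure state with regret at most $\epsilon$ is $\half\log_2(1/\epsilon)+O(1)$ (Corollary~\ref{cor:entropy}). The static game, in contrast, has zero regret with one Bell pair. Table~\ref{tab:summary} collects these findings.

\subsection{Assumptions and limitations}

There are two players, and their observations and actions are binary. Only the prescribed classical bit enters the channel. A state is a density operator on a tensor product of two separable Hilbert spaces. The exact formulas and the lower bounds concern the CHSH cost with a binary symmetric channel, while the upper bound on the regret holds for any binary channel and any cost with values in $[0,1]$. We determine the order of the minimax regret but not its leading constant, and the constant in our lower bound is very small.

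\section{Preliminaries}

We write $\tilde p=1-p$, and $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices. A \emph{reflection} is a self-adjoint unitary. Tensor signs and identities are omitted in products of the two players' operators. The \emph{Schmidt coefficients} $\lambda_i$ of a pure state are amplitudes, so that $\sum_i\lambda_i^2=1$. We put
\[
\ket{\phi_\theta}=\cos\theta\,\ket{00}+\sin\theta\,\ket{11}\quad(0\le\theta\le\tfrac\pi4),
\qquad
\ket{\Phi_n}=\frac1{\sqrt n}\sum_{j=0}^{n-1}\ket{jj}.
\]

\subsection{The CHSH Game under Two Information Structures}

Player 1 observes $y_1\in\{0,1\}$ and takes an action $u_1\in\{0,1\}$. Player 2 then observes $y_2\in\{0,1\}$, drawn from a kernel $\Pr(y_2|y_1,u_1)$, and takes an action $u_2\in\{0,1\}$. They minimise the expectation of a cost $\ell(u_1,u_2;y_1,y_2)\in[0,1]$. We call any such problem a \emph{binary team}.

The two games of \cite{btk} are binary teams with $\Pr(y_1=0)=p_s$ and the CHSH cost
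\[
\ell=u_1\oplus u_2\oplus y_1y_2 .
\]
Let $v$ be an independent bit with $\Pr(v=0)=p_c$. The two information structures are
\[
\text{static }(\mathsf S):\ \ y_2=v,
\qquad\qquad
\text{dynamic }(\mathsf D):\ \ y_2=y_1\oplus u_1\oplus v .
\]
The static parameters called $p_1,p_2$ in \cite{btk} are thus $p_s,p_c$ here. Throughout we abbreviate
\[
s=p_s,\qquad t=\pst,\qquad c=2p_c-1,\qquad m=\min\{s,t\},\qquad M=\max\{s,t\}.
\]

\subsection{Strategies and Shared States}

Let the players share a state $\rho$. A \emph{strategy} consists of self-adjoint contractions $A_0,A_1$ for player 1 and $B_0,B_1$ for player 2. These define the POVM elements $E_i^u=\half(I+(-1)^uA_i)$ and $F_j^u=\half(I+(-1)^uB_j)$. As in \cite{btk}, the joint law is
\begin{equation}\label{eq:law}
\Pr(u_1,u_2,y_1,y_2)=\Pr(y_1)\Pr(y_2|y_1,u_1)\,\Tr\big[(E^{u_1}_{y_1}\otimes F^{u_2}_{y_2})\rho\big].
\end{equation}
The expected cost is therefore $\Tr(K\rho)$, where
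\begin{equation}\label{eq:K}
K=\sum_{u_1,u_2,y_1,y_2}\Pr(y_1)\Pr(y_2|y_1,u_1)\,\ell(u_1,u_2;y_1,y_2)\,E^{u_1}_{y_1}\otimes F^{u_2}_{y_2}.
\end{equation}
Since $\ell\equiv1$ gives $K=I$, we always have $0\preceq K\preceq I$.

Let $J(\rho)$ be the infimum of the expected cost over strategies, and let $\Jo$ be the infimum of $J(\rho)$ over all states in all dimensions. A superscript $\mathsf S$ or $\mathsf D$ refers to the corresponding CHSH game. As an infimum of the functions $\Tr(K\rho)$, the function $J$ is concave and satisfies $|J(\rho)-J(\rho')|\le\|\rho-\rho'\|_1$. It is unchanged by local isometries, because observables can be extended by zero or compressed.

By \cite[Theorems 3.1 and 3.2]{btk}, both CHSH games have the classical optimal cost
\[
\JC=\min\{p_s,\pst\}\min\{p_c,\pct\}=\half-\half\VC,\qquad \VC:=M+m|c|.
\]
The result that we set out to improve, \cite[Theorem 3.6]{btk}, reads
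\begin{equation}\label{eq:btk}
\JD(\Phi_2)=\half-\half\max\{\VC,V_\perp\},\qquad V_\perp:=\sqrt{s^2+t^2}.
\end{equation}

\subsection{Parameterisation of Strategies}

A self-adjoint contraction $A$ is the upper left block of the reflection
\begin{equation}\label{eq:dilate}
\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}.
\end{equation}
After doubling the two spaces we may thus take all four observables to be reflections, without changing \eqref{eq:law}. For $a\in[-1,1]$ and $x,z\ge0$ with $x^2+z^2=1$, the \emph{qubit strategy} $(a,x,z)$ is
\begin{equation}\label{eq:qubit}
A_0=\sigma_z,\qquad A_1=a\sigma_z+\sqrt{1-a^2}\,\sigma_x,\qquad B_j=x\sigma_x+(-1)^jz\sigma_z .
\end{equation}
Its measurements are rank-one projective. The following reduction is standard; see \cite{masanes}.

\begin{lemma}\label{lem:jordan}
Consider a strategy on a pure state of finite Schmidt rank. The state can be embedded by local isometries in $(\mathbb C^2\otimes\mathbb C^{n})\otimes(\mathbb C^2\otimes\mathbb C^{n'})$ so that the same joint law is produced by block diagonal observables, each pair of $2\times2$ blocks being of the form \eqref{eq:qubit}.
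\end{lemma}

\begin{proof}
Compress the observables to the supports of the reduced states and apply \eqref{eq:dilate}. Jordan's lemma says that two reflections on a finite-dimensional space split it into an orthogonal sum of invariant blocks of dimension one or two, both reflections being traceless on the two-dimensional blocks. Complete each one-dimensional block by a new basis vector on which both reflections have the opposite signs. On every block the two reflections are now given by two unit Bloch vectors, and a rotation brings these to the form \eqref{eq:qubit}.
\end{proof}

\section{Team Optimal Cost under Varying Shared States}

We first put the two games in a common form. We then optimise over all states, and finally examine the cost of a given state.

\subsection{Expected Costs}

Let $X=\half(B_0+B_1)$ and $Z=\half(B_0-B_1)$.

\begin{lemma}\label{lem:cost}
The expected CHSH cost is $\half-\half\Tr(W\rho)$, where $W=sT_0+tT_1$ and
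\begin{enumerate}
\item for the static information structure, $T_0=A_0(X+cZ)$ and $T_1=A_1(Z+cX)$;
\item for the dynamic information structure, $T_0=A_0X+cZ$ and $T_1=A_1Z-cX$.
\end{enumerate}
If the observables are reflections, then $X^2+Z^2=I$, $XZ=-ZX$, and in both cases
\begin{equation}\label{eq:squares}
T_0^2=X^2+c^2Z^2,\qquad T_1^2=Z^2+c^2X^2 .
\end{equation}
\end{lemma}

(Proof in Appendix~\ref{app:cost}.) The operators of the two games differ, but their squares agree. This gives both games the same lower bound on the cost.

\subsection{Team Optimal Cost and Quantum Advantage}

The relevant region of parameters is
\begin{equation}\label{eq:region}
\max\{p_s,\pst\}\,\max\{p_c,\pct\}<\half,\qquad\text{equivalently}\qquad |c|M<m .
\end{equation}
In this region $s,t>0$ and $|c|<1$.

\begin{theorem}\label{thm:opt}
For all $p_s,p_c\in[0,1]$,
\begin{equation}\label{eq:opt}
\JDo=\JSo=
\begin{cases}
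\half-\frac1{\sqrt2}\sqrt{(p_s^2+\pst^2)(p_c^2+\pct^2)}&\text{if \eqref{eq:region} holds},\\[1mm]
\JC&\text{otherwise}.
\end{cases}
\end{equation}
When \eqref{eq:region} holds, $\JDo<\JC$, and $\JDo$ is attained by rank-one projective measurements on $\phi_{\theta_*}$, where
\begin{equation}\label{eq:theta}
\sin^22\theta_*=\frac{(s^2-c^2t^2)(t^2-c^2s^2)}{(1-c^4)\,s^2t^2}.
\end{equation}
If in addition $p_c\neq\half$, then $0<\theta_*<\frac\pi4$ and $\JDo<\JD(\Phi_2)$.
\end{theorem}

\begin{proof}
Put
\[
\omega=\sqrt{(s^2+t^2)(1+c^2)},\qquad k=\sqrt{\frac{1+c^2}{s^2+t^2}}\ \ge1 .
\]
Since $1+c^2=2(p_c^2+\pct^2)$, the first line of \eqref{eq:opt} is $\half-\half\omega$.

Take either information structure and assume, by \eqref{eq:dilate}, that the observables are reflections. We have $W\preceq s|T_0|+t|T_1|$. By \eqref{eq:squares}, both $|T_0|$ and $|T_1|$ are functions of the single operator $X^2$, whose spectrum lies in $[0,1]$. Hence
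\begin{equation}\label{eq:arc}
\Tr(W\rho)\le\max\big\{s\alpha+t\beta:\ \alpha^2+\beta^2=1+c^2,\ \ |c|\le\alpha,\beta\le1\big\}.
\end{equation}
The maximum is over the circular arc from $(1,|c|)$ to $(|c|,1)$.

\medskip\noindent
{\bf Case 1: \eqref{eq:region} fails.}
The direction $(s,t)$ does not point into the interior of the arc. The maximum in \eqref{eq:arc} is then at the nearer endpoint and equals $M+m|c|=\VC$. A classical strategy attains this value in both games.

\medskip\noindent
{\bf Case 2: \eqref{eq:region} holds.}
By the Cauchy--Schwarz inequality, the right side of \eqref{eq:arc} is at most $\omega$. In the static game a Bell pair attains $\omega$; see \cite{llp} or \cite[Theorem 3.5]{btk}. It remains to attain $\omega$ in the dynamic game.

For the qubit strategy $(a,x,z)$ we have $X=x\sigma_x$ and $Z=z\sigma_z$, and the dynamic operators satisfy
\begin{equation}\label{eq:comm}
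[T_0,T_1]=(A_0A_1+A_1A_0+2c^2)XZ=2(a+c^2)\,xz\;I\otimes\sigma_x\sigma_z .
\end{equation}
Define $\xi,\zeta\geq0$ by
\begin{equation}\label{eq:xizeta}
\xi^2=\frac{k^2s^2-c^2}{1-c^2}=\frac{s^2-c^2t^2}{(1-c^2)(s^2+t^2)},\qquad
\zeta^2=\frac{k^2t^2-c^2}{1-c^2}=\frac{t^2-c^2s^2}{(1-c^2)(s^2+t^2)} .
\end{equation}
Both are positive by \eqref{eq:region}, and $\xi^2+\zeta^2=1$. Let $T_{0*},T_{1*},W_*$ be the operators of the qubit strategy $(-c^2,\xi,\zeta)$. By \eqref{eq:comm} and \eqref{eq:squares},
\[
[T_{0*},T_{1*}]=0,\qquad T_{0*}^2=k^2s^2I,\qquad T_{1*}^2=k^2t^2I .
\]
The operators $T_{0*}$, $T_{1*}$ and
\[
T_{0*}T_{1*}=A_0A_1XZ-cA_0X^2+cA_1Z^2-c^2ZX
\]
are traceless term by term. So each of the four projections $\frac14\big(I\pm\frac{T_{0*}}{ks}\big)\big(I\pm\frac{T_{1*}}{kt}\big)$ has trace one, and
\begin{equation}\label{eq:spec}
W_*\text{ has the four eigenvalues }k(\pm s^2\pm t^2).
\end{equation}
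The largest is $k(s^2+t^2)=\omega$, which proves \eqref{eq:opt}. Its unit eigenvector $\psi_*$ satisfies $T_{0*}\psi_*=ks\,\psi_*$ and $T_{1*}\psi_*=kt\,\psi_*$.

To find the Schmidt angle $\theta_*$ of $\psi_*$, take expectations in $\psi_*$ of the following anticommutators with player 2's Pauli matrices:
\[
\{T_{1*},\sigma_x\}=-2c\xi I,\qquad\{T_{0*},\sigma_y\}=0,\qquad\{T_{0*},\sigma_z\}=2c\zeta I .
\]
Player 2's Bloch vector is thus $\big(-\frac{c\xi}{kt},0,\frac{c\zeta}{ks}\big)$. Its length is $\cos2\theta_*$, so
\[
\cos^22\theta_*=\frac{c^2}{k^2}\Big(\frac{\xi^2}{t^2}+\frac{\zeta^2}{s^2}\Big)
=\frac{c^2(s^4+t^4-2c^2s^2t^2)}{(1-c^4)s^2t^2}.
\]
This gives \eqref{eq:theta}. It also shows that $\theta_*>0$, and that $\theta_*<\frac\pi4$ when $c\ne0$. Finally, $\omega>\VC$ because $(M,m)$ is not parallel to $(1,|c|)$, and $\omega>V_\perp$ when $c\neq0$. The strict inequalities now follow from \eqref{eq:btk}.
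\end{proof}

A deterministic classical strategy can be played on $\ket{00}$ with the observables $\pm\sigma_z$. Rank-one projective strategies are therefore team optimal for all parameters once the state is free.

\begin{rmk}\label{rem:gap}
\emph{(Size of the improvement.)} Write $\tan\varphi=m/M$. By \eqref{eq:btk}, a Bell pair gives a quantum advantage exactly when $|c|<\tan(\varphi/2)$. By Theorem~\ref{thm:opt}, some state does so exactly when $|c|<\tan\varphi$. At $p_s=\half$, $p_c=1/\sqrt2$, both $\JC$ and $\JD(\Phi_2)$ equal $0.1464\ldots$, whereas $\JDo=\half-\half\sqrt{2-\sqrt2}=0.1173\ldots$.
\end{rmk}

\subsection{Cost under a Given State}

For two families of states the cost can be computed exactly. Each formula reduces to \eqref{eq:btk} for a Bell pair.

\begin{theorem}\label{thm:exact}
For the dynamic information structure and all $p_s,p_c$, the following hold.
\begin{enumerate}
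\item For $\theta\in[0,\frac\pi4]$ we have $\JD(\phi_\theta)=\half-\half\max\{\VC,V_\theta\}$, where
\[
V_\theta=\max_{\substack{f,g\ge0\\ f^2+g^2=\cos^22\theta}}
\sqrt{\big(s\sqrt{1-g^2}+t|c|f\big)^2+\big(t\sqrt{1-f^2}+s|c|g\big)^2}.
\]
\item For $n\ge1$ we have $\JD(\Phi_n)=\JC-\dfrac{\lfloor n/2\rfloor}{n}\max\{0,V_\perp-\VC\}$. In particular, $\JD(\Phi_n)\ge\JD(\Phi_2)$.
\end{enumerate}
\end{theorem}

(Proof in Appendix~\ref{app:exact}.)

For a general pure state we use the idea of Gisin and Peres \cite{gp}, which is to group the Schmidt coefficients in twos and treat each group as a pair of qubits.

\begin{definition}
Let $\psi$ be a pure state of finite Schmidt rank. A \emph{pairing} of $\psi$ is a partition of its list of Schmidt coefficients, padded with finitely many zeros, into ordered pairs $(\lambda,\lambda')$. We set
\[
\Delta_\theta(\psi)=\min_{\text{pairings}}\ \sum_{(\lambda,\lambda')}(\lambda\sin\theta-\lambda'\cos\theta)^2 .
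\]
\end{definition}

\begin{prop}\label{prop:pair}
The following hold for all pure states $\psi$ of finite Schmidt rank.
\begin{enumerate}
\item For every binary team there is $\theta\in[0,\frac\pi4]$, independent of $\psi$, such that $J(\psi)-\Jo\le\Delta_\theta(\psi)$.
\item For the dynamic CHSH game with parameters satisfying \eqref{eq:region},
\[
\kappa\,\Delta_{\theta_*}(\psi)\ \le\ \JD(\psi)-\JDo\ \le\ \Delta_{\theta_*}(\psi),
\qquad
\kappa=\frac{m^2(s^2-c^2t^2)^2(t^2-c^2s^2)^2}{625\,(s^2+t^2)^4}.
\]
\end{enumerate}
\end{prop}

(Proof in Appendix~\ref{app:pair}.)

The lower bound is a robust self-testing estimate, of the kind obtained from sums of squares for the tilted CHSH expression in \cite{yn,bp}. Passing from a small Bell deficit to an approximate pairing of Schmidt coefficients is also a step in \cite{yq}. We give a direct proof because the next section needs $\kappa$ explicitly, including its behaviour as the channel becomes noiseless.

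\section{States Fixed in Advance}

The angle $\theta_*$ varies with the parameters, so Theorem~\ref{thm:opt} does not tell us which state to distribute before they are known. We compare such states by the following solution concept.

\begin{definition}
The \emph{regret} of a state $\rho$ for the dynamic information structure is
\[
R(\rho)=\sup_{p_s,p_c\in[0,1]}\big(\JD(\rho)-\JDo\big).
\]
The \emph{minimax regret} $R_d$ is the infimum of $R(\rho)$ over all mixtures $\rho$ of pure states of Schmidt rank at most $d$.
\end{definition}

These mixtures include every state of local dimension $d$, supplemented by any amount of shared randomness. Theorem~\ref{thm:exact} and Remark~\ref{rem:gap} give $R(\Phi_n)>0.029$ for every $n$.

\subsection{Minimax Regret}

\begin{theorem}\label{thm:regret}
There is an absolute constant $b_0>0$ such that for all $d\ge2$,
\[
b_0\Big(\frac{\ln d}{d}\Big)^2\ \le\ R_d\ \le\ \frac{\ln^2d+6}{2d^2}.
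\]
More precisely:
\begin{enumerate}
\item the unit vector $\ket{\Gamma_d}\propto\sum_{j=0}^{d-1}d^{-j/d}\ket{jj}$ satisfies $J(\Gamma_d)-\Jo\le(\ln^2d+6)/(2d^2)$ for every binary team;
\item the lower bound holds even if the supremum defining $R$ is restricted to $p_s=\half$.
\end{enumerate}
\end{theorem}

Informally, place the numbers $-\ln\lambda_i$ on a line. A game with $\tan\theta_*=e^{-h}$ asks for these points to be matched at distance $h$. To serve all $h\in[0,1]$ with error $\epsilon$, the points must be spaced about $\sqrt\epsilon$ apart. To serve the nearly noiseless channels, this density must persist over a length of order $\ln(1/\epsilon)$.

The state $\Gamma_d$ is a truncated two-mode squeezed state. Qubits were formed from the levels of a squeezed state for Bell tests in \cite{chen,larsson}, and shifted pairings of a geometric spectrum appear in \cite{cs}. Here the distance between paired levels is chosen according to the game.

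\begin{proof}[Proof of part 1]
By Proposition~\ref{prop:pair} it suffices to bound $\Delta_\theta(\Gamma_d)$ for every $\theta\in[0,\frac\pi4]$. Let $\delta=(\ln d)/d\le1/e$. The Schmidt coefficients of $\Gamma_d$ are
\begin{equation}\label{eq:geom}
\lambda_j=Ce^{-j\delta}\quad(0\le j<d),\qquad C^2=\frac{1-e^{-2\delta}}{1-d^{-2}} .
\end{equation}
If $\theta=0$, the pairs $(\lambda_j,0)$ give $\Delta_0(\Gamma_d)=0$. Otherwise write $\tan\theta=e^{-h}$ with $h\ge0$, and let $r=\lfloor h/\delta\rfloor+1$, so that $0<r\delta-h\le\delta$.

Call $j\in\{0,\dots,d-1\}$ a \emph{leader} if $\lfloor j/r\rfloor$ is even. For each leader form the pair $(\lambda_j,\lambda_{j+r})$ if $j+r<d$, and the pair $(\lambda_j,0)$ otherwise. Every index that is not a leader equals $j+r$ for exactly one leader $j$, so this is a pairing.

A pair of the first kind contributes
\[
\lambda_j^2\sin^2\theta\,(1-e^{h-r\delta})^2\le\half\lambda_j^2\delta^2 ,
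\]
and these contributions total at most $\delta^2/2$. A pair of the second kind contributes
\[
\lambda_j^2\sin^2\theta\le\lambda_j^2e^{-2h}\le C^2e^{-2(j+r-1)\delta}.
\]
Here the integers $j+r-1$ are distinct and at least $d-1$. These contributions therefore total at most
\[
\frac{C^2e^{-2(d-1)\delta}}{1-e^{-2\delta}}=\frac{e^{2\delta}}{d^2-1}\le\frac{4e^{2/e}}{3d^2}\le\frac3{d^2}.
\]
Adding the two totals gives the claim.
\end{proof}

\begin{proof}[Proof of part 2]
Fix $p_s=\half$. Then \eqref{eq:region} holds for all $c\in[0,1)$, and
\[
\sin^22\theta_*=\frac{1-c^2}{1+c^2},\qquad\kappa=\frac{(1-c^2)^4}{40000}.
\]
For $h\ge0$ choose $c\in[0,1)$ so that $\sin2\theta_*=1/\cosh h$, that is, $\tan\theta_*=e^{-h}$. Then $1-c^2\ge1/\cosh^2h\ge e^{-2h}$, and hence $\kappa\ge e^{-8h}/40000$. Let $\epsilon_\rho(h)\ge0$ denote $\JD(\rho)-\JDo$ for this game. It is continuous in $h$, since the cost of every strategy is $1$-Lipschitz in $p_c$.

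Let $L=\lceil(\ln d)/70\rceil$ and consider the average
\[
\Lambda(\rho)=\frac12\int_0^1\epsilon_\rho(h)\,dh+\frac1{2L}\sum_{l=1}^L\epsilon_\rho(7l)\ \le\ \sup_{h\ge0}\epsilon_\rho(h).
\]
The function $\Lambda$ is concave. It is thus enough to bound $\Lambda(\psi)$ from below for a pure state $\psi$ with at most $d$ nonzero Schmidt coefficients $\lambda_i=e^{-w_i}$. Indices below refer to these nonzero coefficients.

\medskip\noindent
{\it The mismatch of a pairing.}
For each $h$ fix a pairing that attains $\Delta_{\theta_*}(\psi)$, with no pair consisting of two zeros. Define the \emph{mismatch} of a pair $(\lambda,\lambda')$ as
\[
\mu=\min\{1,\,|\ln(\lambda/\lambda')-h|\},
\]
with $\mu=1$ if one entry is zero. Let $\mu_i(h)$ be the mismatch of the pair containing $i$. Using $\cos^2\theta_*\ge\half$ and $1-e^{-u}\ge\half\min\{1,u\}$ for $u\geq0$, we get
\[
(\lambda\sin\theta_*-\lambda'\cos\theta_*)^2
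\ \ge\ \half(\lambda e^{-h}-\lambda')^2
\ \ge\ \frac{\mu^2}8\max\{\lambda e^{-h},\lambda'\}^2
\ \ge\ \frac{e^{-2h}}{16}(\lambda^2+\lambda'^2)\mu^2 .
\]
Proposition~\ref{prop:pair} now yields
\begin{equation}\label{eq:mismatch}
\epsilon_\psi(h)\ \ge\ b\,e^{-10h}\sum_i\lambda_i^2\,\mu_i(h)^2,\qquad b=\frac1{640000}.
\end{equation}

\medskip\noindent
{\it Small values of $h$.}
Let
\[
G_i=\{j:|w_j-w_i|\le2\},\qquad N_i=|G_i|,\qquad P_i=\{|w_j-w_i|:j\in G_i\}.
\]
For $h\in[0,1]$ we claim that $\mu_i(h)\ge\dist(h,P_i)$. If $\mu_i(h)=1$, this holds because $0\in P_i$. If $\mu_i(h)<1$, then $i$ has a partner $j$ with $\big||w_j-w_i|-h\big|\le\mu_i(h)$, and this $j$ lies in $G_i$. The claim follows.

The set of $h$ within distance $u$ of $P_i$ has measure at most $2N_iu$. Therefore
\[
\int_0^1\dist(h,P_i)^2\,dh\ \ge\ \int_0^{1/(2N_i)}2u(1-2N_iu)\,du=\frac1{12N_i^2},
\]
and \eqref{eq:mismatch} gives
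\begin{equation}\label{eq:fine}
\int_0^1\epsilon_\psi(h)\,dh\ \ge\ b_1\sum_i\frac{\lambda_i^2}{N_i^2},\qquad b_1=\frac{b\,e^{-10}}{12}.
\end{equation}
Call $i$ \emph{crowded} if $N_i>2d/L$, and give the index $i$ the weight $\lambda_i^2$. There are two cases.

\medskip\noindent
{\bf Case 1: the crowded indices have total weight at most $\half$.}
Keeping only the other indices in \eqref{eq:fine},
\[
\Lambda(\psi)\ \ge\ \frac{b_1L^2}{16\,d^2}\ \ge\ \frac{b_1}{16\cdot70^2}\Big(\frac{\ln d}d\Big)^2 .
\]

\medskip\noindent
{\bf Case 2: the crowded indices have total weight more than $\half$.}
Some crowded $i$ has $\lambda_i^2>1/(2d)$. Every $j\in G_i$ then has $\lambda_j^2\ge e^{-4}/(2d)$. The sets
\[
U_l=\big\{j:\ \big||w_j-w_i|-7l\big|\le3\big\},\qquad l=1,\dots,L,
\]
are disjoint, so we can fix $l$ with $|U_l|\le d/L$.

Consider the pairing for $h=7l$. If $j\in G_i$ has $\mu_j(7l)<1$, then its partner $j'$ satisfies $\big||w_{j'}-w_j|-7l\big|<1$, and so $j'\in U_l$. Distinct indices have distinct partners, so this happens for at most $d/L$ members of $G_i$. As $N_i>2d/L$, more than $d/L$ members of $G_i$ have $\mu_j(7l)=1$. By \eqref{eq:mismatch} and $70L\le70+\ln d$,
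\[
\Lambda(\psi)\ \ge\ \frac{\epsilon_\psi(7l)}{2L}\ \ge\ \frac{b\,e^{-70L}}{2L}\cdot\frac dL\cdot\frac{e^{-4}}{2d}\ \ge\ \frac{b\,e^{-74}}{4L^2d}.
\]
The quantity $L^2(\ln d)^2/d$ is bounded over $d\ge2$. The last expression is therefore at least an absolute constant times $(\ln d/d)^2$.

\medskip
Taking $b_0$ to be the smaller of the constants from the two cases completes the proof.
\end{proof}

\subsection{Entanglement Needed for a Given Regret}

Let $H(\psi)=-\sum_i\lambda_i^2\log_2\lambda_i^2$ be the entanglement entropy of a pure state.

\begin{corollary}\label{cor:entropy}
For the dynamic information structure, the following hold.
\begin{enumerate}
\item Every state $\rho$, in finite or infinite dimension, has $R(\rho)>0$.
\item As $\epsilon\to0$, the infimum of $H(\psi)$ over pure states with $R(\psi)\le\epsilon$ is $\half\log_2(1/\epsilon)+O(1)$.
\end{enumerate}
\end{corollary}

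(Proof in Appendix~\ref{app:entropy}.)

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{5.6cm}|c|c|}
\hline
&\textbf{Static} \cite{llp,btk}&\textbf{Dynamic}\\ \hline
Optimal cost over all states&\eqref{eq:opt}&\eqref{eq:opt}\\ \hline
Region of quantum advantage&\eqref{eq:region}&\eqref{eq:region}\\ \hline
An optimal state in that region&$\Phi_2$&$\phi_{\theta_*}$\\ \hline
Regret of one or more Bell pairs&$0$&more than $0.029$\\ \hline
Minimax regret, Schmidt rank $d\geq2$&$0$&$\Theta\big((\log d/d)^2\big)$\\ \hline
Pure state entropy for regret $\epsilon$&at most $1$&$\half\log_2(1/\epsilon)+O(1)$\\ \hline
\end{tabular}
\caption{The role of the shared state under the two information structures. Static regret is defined with $\JS$ in place of $\JD$.}
\label{tab:summary}
\end{table}

\section{Discussion}

Lemma~\ref{lem:cost} explains why a Bell pair is a poor resource for the dynamic game. The channel parameter enters $W$ only through the term $c(sZ-tX)$, which involves player 2 alone. With a Bell pair and rank-one projective measurements this term has mean zero, so the team has to choose between using the channel and using the entanglement. A partially entangled state lets it use both. The right amount of entanglement depends on the channel, and this dependence is the source of the regret.

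As in \cite{btk}, the dynamic game involves signalling, and we do not regard it as a test of locality. Bell expressions enter only as a way of writing its cost.

Some questions remain. We do not know whether $R_d\,d^2/\ln^2d$ converges. For a general pure state of finite Schmidt rank, Proposition~\ref{prop:pair} determines the excess cost only up to the factor $\kappa$. The upper bound on the regret rests on the reduction to qubits, and it would be of interest to find the rate for teams with larger alphabets or more players.

\section{Conclusion}

We determined the team optimal cost of the dynamic CHSH game over all shared states and found it equal to the static one. The two information structures differ in the resource that this cost requires. One Bell pair is optimal for every static game, whereas no single density operator is optimal for every dynamic game. With Schmidt rank $d$ the unavoidable worst-case loss is of order $(\log d/d)^2$, and a state with geometric Schmidt coefficients achieves this order.

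\appendix
\section{Appendix: Remaining Proofs}

\subsection{Lemma~\ref{lem:cost}}\label{app:cost}

\begin{proof}
We have $1-2\ell=(-1)^{u_1+u_2+y_1y_2}$. By \eqref{eq:law}, its conditional expectation given $y_1=i$ is $\Tr(T_i\rho)$, where
\[
T_i=\sum_{u_1}(-1)^{u_1}E_i^{u_1}\otimes\sum_j(-1)^{ij}\Pr(y_2=j\,|\,i,u_1)\,B_j .
\]
Substitute $B_0=X+Z$ and $B_1=X-Z$. For the static information structure,
\[
T_0=A_0(p_cB_0+\pct B_1)=A_0(X+cZ),\qquad T_1=A_1(p_cB_0-\pct B_1)=A_1(Z+cX).
\]
For the dynamic one, $y_2=i\oplus u_1$ with probability $p_c$. Hence
\begin{align*}
T_0&=E_0^0(p_cB_0+\pct B_1)-E_0^1(\pct B_0+p_cB_1)=E_0^0(X+cZ)-E_0^1(X-cZ)=A_0X+cZ,\\
T_1&=E_1^0(\pct B_0-p_cB_1)-E_1^1(p_cB_0-\pct B_1)=E_1^0(Z-cX)-E_1^1(Z+cX)=A_1Z-cX.
\end{align*}
If $B_0^2=B_1^2=I$, then $X^2+Z^2=\half(B_0^2+B_1^2)=I$ and $XZ+ZX=\half(B_0^2-B_1^2)=0$. The cross terms in each $T_i^2$ contain the factor $XZ+ZX$, so $A_i^2=I$ gives \eqref{eq:squares}.
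\end{proof}

\subsection{Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
We maximise the expectation of $W=(sA_0-tc)X+(tA_1+sc)Z$. It is affine in each $B_j$, and in finite dimension the extreme self-adjoint contractions are the reflections. So we may take $B_0,B_1$ to be reflections without enlarging the space.

On a common eigenvector of $B_0$ and $B_1$, the pair $(X,Z)$ takes one of the values $(\pm1,0)$, $(0,\pm1)$. There $W$ acts as $\pm(sA_0-tc)$ or $\pm(tA_1+sc)$, which is at most $\VC$. The value $\VC$ is attained classically, whatever the state.

\begin{enumerate}
\item If $B_0$ and $B_1$ commute, the value is at most $\VC$ by the preceding observation. Otherwise both are traceless. The pairs of traceless reflections are exactly those with $X=x\,\mathbf n\cdot\boldsymbol\sigma$ and $Z=z\,\mathbf n'\cdot\boldsymbol\sigma$, where $\mathbf n,\mathbf n'$ are orthogonal unit vectors, $x,z\ge0$ and $x^2+z^2=1$.

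Let $\Sigma=\operatorname{diag}(\cos\theta,\sin\theta)$. Then $\langle\phi_\theta|A\otimes Y|\phi_\theta\rangle=\Tr(A^{T}\Sigma Y\Sigma)$, whose maximum over self-adjoint contractions $A$ is $\|\Sigma Y\Sigma\|_1$. For $Y=\mathbf n\cdot\boldsymbol\sigma$, the matrix $\Sigma Y\Sigma$ has trace $n_3\cos2\theta$ and determinant $-\frac14\sin^22\theta$. Its trace norm is thus $\sqrt{\sin^22\theta+f^2}$, where $f=|n_3|\cos2\theta$. Define $g=|n_3'|\cos2\theta$ in the same way. Optimising over $A_0,A_1$ and the signs of $\mathbf n,\mathbf n'$ gives
\[
x\Big(s\sqrt{\sin^22\theta+f^2}+t|c|f\Big)+z\Big(t\sqrt{\sin^22\theta+g^2}+s|c|g\Big).
\]
The pair $(n_3,n_3')$ ranges over the unit disc, and the expression is nondecreasing in $f$ and $g$. We may therefore take $f^2+g^2=\cos^22\theta$. Maximising over $(x,z)$ and $(f,g)$ then gives $V_\theta$.

\item By Jordan's lemma, $\mathbb C^n$ is an orthogonal sum of blocks invariant under $B_0,B_1$, of dimension one or two, with $B_0,B_1$ traceless on the latter. If $\Pi$ projects onto a block, then $I\otimes\Pi$ commutes with $W$. The expectation of $W$ is thus an average over the blocks, with weights $(\Tr\Pi)/n$, and in each block player 2's state is maximally mixed.

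A one-dimensional block gives at most $\VC$. In a two-dimensional block $X$ and $Z$ have mean zero, and their norms $x,z$ satisfy $x^2+z^2=1$. Such a block gives at most $sx+tz\le V_\perp$. There are at most $\lfloor n/2\rfloor$ of these, so the expectation is at most
\[
\VC+\frac{2\lfloor n/2\rfloor}n\max\{0,V_\perp-\VC\}.
\]
To attain it, write $\Phi_n$ as a direct sum of $\lfloor n/2\rfloor$ Bell pairs and, for odd $n$, one product vector. Play a strategy attaining \eqref{eq:btk} on each Bell pair and an optimal classical strategy on the product vector.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proposition~\ref{prop:pair}}\label{app:pair}

\begin{proof}[Proof of the upper bounds]
By concavity and continuity, $\Jo$ is the infimum of $J$ over pure states of finite Schmidt rank. For these, Lemma~\ref{lem:jordan} makes the operator \eqref{eq:K} a direct sum of the operators of qubit strategies. Qubit strategies form a compact set. Hence $\Jo$ is the least eigenvalue of the operator $K_*$ of some qubit strategy. After a change of local bases, a corresponding eigenvector is $\phi_\theta$ for some $\theta\in[0,\frac\pi4]$. In the setting of part 2, Theorem~\ref{thm:opt} allows us to take $\theta=\theta_*$. Since $0\preceq K_*\preceq I$,
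\[
K_*-\Jo I\preceq I-\proj{\phi_\theta}.
\]
Given a pairing $(\lambda_q,\lambda_q')_q$ of $\psi$, local isometries take $\psi$ to
\[
\sum_q\big(\lambda_q\ket{00}+\lambda_q'\ket{11}\big)\otimes\ket{qq}.
\]
Let the players use the optimal strategy on the two qubits. Their excess cost is at most
\[
\sum_q\Big(\lambda_q^2+\lambda_q'^2-(\lambda_q\cos\theta+\lambda_q'\sin\theta)^2\Big)=\sum_q(\lambda_q\sin\theta-\lambda_q'\cos\theta)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
We keep the notation of the proof of Theorem~\ref{thm:opt}. Put $\gamma=(1-c^2)\xi\zeta\in(0,\half]$, so that $\kappa=m^2\gamma^4/625$ by \eqref{eq:xizeta}. We first show that every qubit strategy $(a,x,z)$ satisfies
\begin{equation}\label{eq:gap}
\half(\omega I-W)\ \succeq\ \kappa\,\big(I-\proj{\psi_*}\big),
\end{equation}
where $\psi_*$ is the same vector for all $(a,x,z)$.

Let $Q_0=T_0-ksI$ and $Q_1=T_1-ktI$. By \eqref{eq:squares} and $k\omega=1+c^2$,
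\begin{equation}\label{eq:sos}
Q_0^2+Q_1^2=2k(\omega I-W).
\end{equation}
Equation \eqref{eq:squares} also gives $\|T_i\|\le1$ for every qubit strategy. In particular $ks,kt\le1$, and so $\|Q_i\|\le2$. Fix a unit vector $\nu\in\mathbb C^2\otimes\mathbb C^2$ and let
\[
\eta=\big(\|Q_0\nu\|^2+\|Q_1\nu\|^2\big)^{1/2}.
\]
Let $\eta_*$ be the same quantity for the strategy $(-c^2,\xi,\zeta)$ and the same $\nu$.

\medskip\noindent
{\it Player 2's measurements.}
We have $(T_0+ksI)Q_0=(1-c^2)(x^2-\xi^2)I$. Applying this to $\nu$ gives
\[
|z^2-\zeta^2|=|x^2-\xi^2|\le\frac{2\eta}{1-c^2}.
\]
Since $x,z\ge0$, it follows that
\begin{equation}\label{eq:tau}
\tau:=|x-\xi|+|z-\zeta|\le\frac{2\eta}{1-c^2}\Big(\frac1\xi+\frac1\zeta\Big)=\frac{2(\xi+\zeta)\eta}{\gamma}\le\frac{3\eta}\gamma .
\end{equation}

\medskip\noindent
{\it Player 1's measurements.}
By \eqref{eq:comm},
\[
2|a+c^2|\,xz=\|[Q_0,Q_1]\nu\|\le2\|Q_1\nu\|+2\|Q_0\nu\|\le4\eta .
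\]
Also $|xz-\xi\zeta|\le\tau$ and $|a+c^2|\le2$. Hence $|a+c^2|\,\xi\zeta\le2\eta+2\tau\le7\eta/\gamma$. Let $A_{1*}$ be the observable $A_1$ at $a=-c^2$. Using $\sqrt{1-c^4}\ge1-c^2$, we obtain
\begin{equation}\label{eq:A1}
\|A_1-A_{1*}\|\le|a+c^2|+\frac{|a^2-c^4|}{\sqrt{1-c^4}}\le\frac{3|a+c^2|}{1-c^2}\le\frac{21\eta}{\gamma^2}.
\end{equation}

\medskip\noindent
{\it Comparison with the optimal strategy.}
We have $\|T_0-T_{0*}\|\le\tau$ and $\|T_1-T_{1*}\|\le\tau+\|A_1-A_{1*}\|$. The triangle inequality, \eqref{eq:tau}, \eqref{eq:A1} and $\gamma\le\half$ give
\[
\eta_*\le\eta+\frac{6\eta}\gamma+\frac{21\eta}{\gamma^2}\le\frac{25\eta}{\gamma^2}.
\]
By \eqref{eq:spec}, the gap between the two largest eigenvalues of $W_*$ is $2km^2\ge2m^2$. Applying \eqref{eq:sos} to both strategies,
\[
\langle\nu|\omega I-W|\nu\rangle\ \ge\ \frac{\gamma^4}{625}\langle\nu|\omega I-W_*|\nu\rangle\ \ge\ \frac{2m^2\gamma^4}{625}\big(1-|\langle\psi_*|\nu\rangle|^2\big).
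\]
This proves \eqref{eq:gap}.

\medskip\noindent
{\it General strategies.}
Take any strategy on $\psi$ and put it in the form of Lemma~\ref{lem:jordan}. Its excess cost is $\half\langle\psi|\omega I-W|\psi\rangle$, and $W$ is a direct sum of operators satisfying \eqref{eq:gap}. The excess cost is thus at least $\kappa\|\psi-\psi_*\otimes\chi\|^2$, where $\chi\in\mathbb C^n\otimes\mathbb C^{n'}$ is defined by $\psi_*\otimes\chi=(\proj{\psi_*}\otimes I)\psi$.

Regard $\psi$ and $\psi_*\otimes\chi$ as $2n\times2n'$ matrices, whose singular values are their Schmidt coefficients. Mirsky's inequality \cite{mirsky} states that the Frobenius distance between two matrices of the same size is at least the Euclidean distance between their decreasingly ordered lists of singular values. If $\chi_q$ are the singular values of $\chi$, then those of $\psi_*\otimes\chi$ come in pairs $(\chi_q\cos\theta_*,\chi_q\sin\theta_*)$. The entries in the same positions of the list for $\psi$ form a pairing $(\lambda_q,\lambda_q')_q$ of $\psi$. Therefore
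\begin{align*}
\|\psi-\psi_*\otimes\chi\|^2
&\ge\sum_q\Big((\lambda_q-\chi_q\cos\theta_*)^2+(\lambda_q'-\chi_q\sin\theta_*)^2\Big)\\
&\ge\sum_q(\lambda_q\sin\theta_*-\lambda_q'\cos\theta_*)^2\ \ge\ \Delta_{\theta_*}(\psi),
\end{align*}
where the second inequality takes the component along the unit vector $(\sin\theta_*,-\cos\theta_*)$. Taking the infimum over strategies completes the proof.
\end{proof}

\subsection{Corollary~\ref{cor:entropy}}\label{app:entropy}

\begin{proof}
Inequality \eqref{eq:fine} holds for every pure state of finite Schmidt rank. Each $j\in G_i$ has $\lambda_j^2\ge e^{-4}\lambda_i^2$, so $N_i\le e^4/\lambda_i^2$. Hence
\begin{equation}\label{eq:six}
\int_0^1\epsilon_\psi(h)\,dh\ \ge\ b_1e^{-8}\sum_i\lambda_i^6 .
\end{equation}
If $\psi$ has infinite Schmidt rank, its normalised Schmidt truncations converge to it in trace norm. Their excess costs converge to $\epsilon_\psi(h)$ uniformly in $h$, and the right side of \eqref{eq:six} converges as well. So \eqref{eq:six} holds for all pure states.

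\begin{enumerate}
\item Write $\rho=\sum_q\pi_q\proj{\psi_q}$. By concavity and \eqref{eq:six},
\[
R(\rho)\ge\sum_q\pi_q\int_0^1\epsilon_{\psi_q}(h)\,dh>0 .
\]

\item Jensen's inequality with the weights $\lambda_i^2$ gives $\sum_i\lambda_i^6\ge4^{-H(\psi)}$. Thus $R(\psi)\ge b_1e^{-8}\,4^{-H(\psi)}$, which is the lower bound on the entropy.

For the upper bound, consider $\Gamma_d$ with $\delta=\delta_d=(\ln d)/d$. In \eqref{eq:geom} we have $C^2\ge1-e^{-2\delta}\ge\delta$. The mean of $j$ under the weights $\lambda_j^2$ is at most the mean of the untruncated geometric law, which is $1/(e^{2\delta}-1)\le1/(2\delta)$. Therefore
\[
(\ln2)\,H(\Gamma_d)=-\ln C^2+2\delta\sum_jj\lambda_j^2\le\ln(1/\delta)+1 .
\]
Theorem~\ref{thm:regret} gives $R(\Gamma_d)\le7\delta_d^2$ for $d\ge2$. For small $\epsilon$, let $d$ be the least integer $d\geq2$ with $7\delta_d^2\le\epsilon$. Then $d\geq3$ and $\delta_d\ge\half\delta_{d-1}>\half\sqrt{\epsilon/7}$. It follows that $H(\Gamma_d)\le\half\log_2(1/\epsilon)+O(1)$.\qedhere
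\end{enumerate}
\end{proof}

\end{document}
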